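# Mining Minimal Preferences from Inferior Examples: Hardness within $n/\log^{2+o(1)}n$ and a Matching Quasi-Polynomial Algorithm for One Attribute

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learning a preference on a categorical attribute from examples is a basic step in recommendation. Jiang, Pei, Lin, Cheung and Han ask for a consistent partial order with the fewest comparable pairs. They prove the problem NP-hard and give greedy heuristics without a guarantee. How good a guarantee is possible? We study one undetermined attribute with $n$ values and inferior examples only, where approximation ratio $n-1$ is trivial. We show that ratio $n/(\log^2 n\,(\log\log n)^{O(1)})$ is NP-hard to achieve, even when the candidate preferences never conflict. We also give a deterministic quasi-polynomial algorithm with ratio $O(n(\log\log n)^3/\log^2 n)$. Thus, unless NP has quasi-polynomial algorithms, the best ratio in quasi-polynomial time is $n/\log^2 n$, up to a factor $O((\log\log n)^3)$. In polynomial time we obtain ratio $O(n\log\log n/\log n)$.

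**Categories and Subject Descriptors:** H.2.8 [Database Management]: Data Mining

**General Terms:** Algorithms, Theory

**Keywords:** Preferences, inferior examples, skyline, hardness of approximation

## 1. INTRODUCTION

Customers often reveal their preferences by rejecting offers. Suppose a traveler rejects a hotel. A booking site may infer that one of the hotels that are no worse in price and rating lies in a district the traveler likes better. The site does not know which one. From many such rejections it must assemble a partial order on the districts.

Jiang *et al.* [1] call an order that explains the examples a *satisfying preference set* (SPS). To avoid overfitting, they seek a *minimal SPS*, one with the smallest transitive closure. They prove that this is NP-hard and propose two greedy algorithms, which come within a factor 1.1 of the optimum on their small synthetic data sets.

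One may ask whether a better algorithm could guarantee such accuracy. When superior examples are present, even deciding whether an SPS exists is NP-complete [1]. We therefore isolate the cost of minimization by studying one undetermined attribute, with $n$ values, and no superior examples. Here an SPS is easy to find if one exists, and any SPS returned by the greedy algorithms is within a factor $n-1$ of the optimum.

We make two main contributions. First, we show that improving this trivial guarantee by much more than a factor $\log^2 n$ is NP-hard. Second, we show that almost exactly this improvement is possible in quasi-polynomial time. Hence the exponent 2 in the hardness result cannot be lowered, unless NP has quasi-polynomial algorithms. In polynomial time we obtain a smaller improvement, of $\log n/\log\log n$.

Section 2 defines the problem and states the results. Section 3 reviews related work. We prove the lower bound in Section 4 and develop the algorithms in Section 5. Section 6 concludes.

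## 2. PROBLEM ANALYSIS

Logarithms are binary unless written $\ln$, and $[k]=\{1,\dots,k\}$. QP is the class of problems solvable in deterministic time $2^{(\log N)^{O(1)}}$ on inputs of length $N$.

### 2.1 Inferior Examples as Demands

In the model of [1], an object dominates another if it is at least as good on every attribute and better on one. The preferences on the *determined* attributes are known. We seek a strict partial order $\prec$ on the domain $V$ of the undetermined attribute, where $|V|=n$. It is an SPS if every inferior example is dominated by some object. If $u\prec v$, we call $u$ a *predecessor* of $v$.

A *demand* of a value $v$ is a pair $(v,A)$ with $A\subseteq V\setminus\{v\}$. It is *met* if $u\prec v$ for some $u\in A$. The pairs $u\prec v$ with $u\in A$ are its *terms*.

Inferior examples and demands are equivalent. An inferior example that is dominated under the empty order can be dropped. Any other, with value $v$, is dominated exactly when $(v,A)$ is met, where $A$ consists of the values other than $v$ of the objects that are at least as good on all determined attributes.

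Conversely, take two numeric attributes on which smaller is better. Represent the $k$-th demand $(v,A)$ by the objects $(k,-k,u)$ for $u\in A$ and the inferior example $(k,-k,v)$. Objects with different $k$ are incomparable, so this data set has exactly the given demands.

**Example 1 (Demands).** Consider the demands $(c,\{a\})$, $(d,\{b,c\})$ and $(e,\{d\})$. Meeting the second by $b\prec d$ gives an SPS with four comparable pairs. Meeting it by $c\prec d$ gives the chain $a\prec c\prec d\prec e$, which has six. ∎

### 2.2 Problem Definition

**Problem 1 (Minimal SPS from inferior examples).** *Given demands on $V$ that admit an SPS, find an SPS with the fewest comparable pairs. This number is the* cost *of the SPS, and its minimum is* OPT. ∎

The following *list method* finds an SPS. Repeatedly append to a list an unlisted value $v$ such that every demand $(v,A)$ has a listed member of $A$. The method lists all of $V$, because an unlisted value that is minimal among the unlisted values in some SPS can always be appended. Meet each demand by an earlier value, and take the transitive closure.

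A value without demands gets no predecessor. Any other value gets at most $n-1$ and needs at least one. So the ratio is at most $n-1$. The same argument applies to any SPS generated by terms of demands, including one returned by the greedy algorithms of [1].

### 2.3 Approximability Analysis

Call an instance *simple* if it has $O(n)$ demands, each with at most three terms, and all terms agree with one linear order. Its data set has two numeric attributes and $O(n)$ objects. Every choice of one term per demand generates an SPS.

**Theorem 1 (Lower bound).** *There are constants $c_1,c_2>0$ such that the following hold for Problem 1, even on simple instances.*

*(a) Approximation within $n/(\log^2n\,(\log\log n)^{c_1})$ is NP-hard.*

*(b) Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no deterministic quasi-polynomial algorithm has ratio $c_2\,n/(\log^2n\,(\log\log n)^3)$ for all large $n$.* ∎

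**Theorem 2 (Upper bounds).** *Problem 1 has deterministic algorithms with*

*(a) ratio $O(n(\log\log n)^3/\log^2n)$, in time $n^{O(\log^2n)}$ times a polynomial in the input length;*

*(b) ratio $O(n\log\log n/\log n)$, in polynomial time.* ∎

**Corollary 1.** *For any fixed number $l$ of undetermined attributes, each with $n$ values, the minimal SPS problem of [1] is NP-hard to approximate within $\big(n/(\log^2n\,(\log\log n)^{c_1})\big)^l$. This holds without superior examples, and when an SPS is given.* ∎

## 3. RELATED WORK

The closest work is [1], which proves NP-hardness of exact minimization. Mindolin and Chomicki [2] use superior and inferior examples to learn the relative importance of attributes, with the order on each attribute known. We know of no published nontrivial approximation guarantee for the minimal SPS problem, and no published inapproximability result for it without superior examples.

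Demands are known in scheduling as AND/OR precedence constraints, and the list method is the standard feasibility test [3]. Minimizing the prerequisites of a *single* target is closely related to minimum monotone satisfying assignment [4, 5]. That problem is NP-hard to approximate within $2^{\log^{1-o(1)}n}$ [6]; see [7] for a recent account, including variants. Our hardness has a different source. In our instances, each value taken alone needs only polylogarithmically many predecessors, and these are easy to find. The difficulty is to serve all values with one order.

Hakimi *et al.* [8] minimize the transitive closure over the orientations of a graph, and prove hardness within a constant factor. Graphs whose every acyclic orientation has a large closure are used for sorting in rounds [9, 10, 11]. That phenomenon motivates our construction, in which a large closure must be forced only when a formula is far from satisfiable.

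We borrow several tools. Conflicts between local assignments come from Feige *et al.* [12], and their amplification by expander walks from Alon *et al.* [13]. The random coloring in Lemma 4 is inspired by Cohen's sketches of reachable sets [14]. Our algorithm adapts the random shifts of Miller *et al.* [15].

## 4. A LOWER BOUND

We build many chains of values, each of which must repeatedly choose literals in a few clauses. Whenever two chains choose contradictory literals at the ends of a link, one chain inherits predecessors from the other. A satisfying assignment keeps the chains apart. If the formula is far from satisfiable, the sets of predecessors keep doubling.

### 4.1 Threads and Links

We use the following form of the PCP theorem [16]. Consider 3CNF formulas in which each clause has three distinct variables and each variable occurs in five clauses. For some constant $\gamma\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from *far* formulas, in which every assignment falsifies at least a $\gamma$ fraction of the clauses. Let the formula have $m$ clauses, with $m$ large.

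Let $h_2$ be the binary entropy function. Fix constants $\kappa\in(0,1/4)$ and then $\lambda\in(0,\gamma/2]$ so small that

$$2^{h_2(2\kappa)}(1-\gamma/2)^{1-2\kappa}\le2^{-\kappa},\qquad(2\lambda)^{\kappa/8}\le1/4.\tag{1}$$

Put $a=13/\lambda$, $b=4096a$ and $C=1+(3b+4)/\kappa$. The parameters that depend on $m$ are

$$L_0=\lceil2\log m\rceil,\quad\theta_0=\frac1{8CL_0},\quad L_1=\Big\lfloor\log\frac1{\theta_0}\Big\rfloor+1,\quad\theta_1=\frac1{8CL_1},$$

$$t=2L_0,\qquad\ell=\big\lceil\kappa^{-1}\log(1/\theta_0)\big\rceil.$$

For large $m$ we have $L_1\le L_0$, so $\theta_1\ge\theta_0$.

Construct a $d$-regular graph on the clauses whose nontrivial normalized eigenvalues have absolute value at most $\lambda$. This takes polynomial time for a suitable constant $d$ [17]. A *thread* is a walk with $\ell$ vertices in this graph. There are $W=md^{\ell-1}=m(\log m)^{O(1)}$ threads, so $W<2^{L_0}$.

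A *port* is a pair $(g,j)$ of a thread $g$ and a position $j\in[\ell]$. Its clause is the $j$-th vertex of $g$. Each clause has exactly $P=\ell d^{\ell-1}=(\log m)^{O(1)}$ ports, and $mP=\ell W$.

The next two lemmas are standard [13, 11].

**Lemma 1.** *Let $B$ be a set of $\mu m$ clauses and $\emptyset\ne I\subseteq[\ell]$. At most $\mu(\mu+\lambda)^{|I|-1}W$ threads lie in $B$ at all positions of $I$.*

**Proof.** Every positive power of the walk matrix is the uniform averaging matrix plus a matrix of norm at most $\lambda$. Its restriction to $B\times B$ therefore has norm at most $\mu+\lambda$. The fraction of such threads is $\frac1m\mathbf 1_B^{\mathsf T}M\mathbf 1_B$, where $M$ is a product of $|I|-1$ such restrictions. ∎

**Lemma 2.** *There is a bipartite graph $H$ on $P+P$ vertices with an edge between any two sets of at least $\theta_0P$ vertices on opposite sides. It can be constructed*

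*(a) in polynomial time with maximum degree $\Delta\le\log m\,(\log\log m)^{O(1)}$;*

*(b) in quasi-polynomial time with $\Delta=O(\log m\log\log m)$.*

**Proof.** (a) For $k\le\nu$, the disperser of Ta-Shma *et al.* [18] is a bipartite graph, constructible in time $2^{O(\nu)}$, with $2^\nu$ left vertices of degree $\nu^{O(1)}$ and at least $2^k/\nu^{O(1)}$ right vertices. The neighbors of any $2^k$ left vertices include at least $3/4$ of the right vertices.

Take $\nu=\lceil\log P\rceil$ and $k=\lfloor\log(\theta_0P)\rfloor$. Delete the right vertices whose degree exceeds four times the average. Fewer than a quarter are deleted, so any two sets of $2^k$ left vertices still share a neighbor. Take two copies of $P$ left vertices, and join vertices in opposite copies if they share a remaining neighbor. The degree is $2^{\nu-k}\nu^{O(1)}$.

(b) Take the union of $\Delta>2\theta_0^{-1}\ln(e/\theta_0)$ independent random perfect matchings. Two given sets of size $k=\lceil\theta_0P\rceil$ have no edge between them with probability at most $e^{-\theta_0k\Delta}$. There are at most $(e/\theta_0)^{2k}$ such pairs, so $H$ exists. Exhaustive search takes time $2^{O(P^2)}$. ∎

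For every unordered pair of complementary occurrences, say $\alpha$ in clause $c$ and $\neg\alpha$ in clause $c'$, place a copy of $H$ between the ports of $c$ and the ports of $c'$. Each edge $pp'$ of this copy is a *link*, with *ends* $(p,\alpha)$ and $(p',\neg\alpha)$. A pair $(p,\alpha)$ is an end of at most $4\Delta$ links.

A *selection* picks at each port one literal of its clause. Threads $g$ and $h$, possibly equal, *clash* under a selection if some link between a port of $g$ and a port of $h$ has both ends selected.

### 4.2 The Instance

Let $K=24\ell\Delta t$. The domain $V$ has four kinds of values:

- *spine values* $v(g,i)$, for each thread $g$ and level $0\le i\le2t$;
- *literal values* $x(p,\alpha,i)$, for each port $p$, literal $\alpha$ of its clause, and $i\in[2t]$;
- *link values* $w(e,i)$, for each link $e$ and $i\in[2t]$;
- *padding values* $y(g,k)$ and $y'(g,k)$, for each thread $g$ and $k\in[K]$.

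Table 1 lists the demands, for all $i\in[2t]$ and $k\in[K]$.

| | Value | Needs a predecessor in | For each |
|---|---|---|---|
| D1 | $v(g,i)$ | $\{v(g,i-1)\}$ | thread $g$ |
| D2 | $v(g,i)$ | $\{x(p,\alpha,i):\alpha\text{ in the clause of }p\}$ | port $p$ of $g$ |
| D3 | $x(p,\alpha,i)$ | $\{w(e,i)\}$ | link $e$ with end $(p,\alpha)$ |
| D4 | $w(e,i)$ | $\{v(g,i-1),v(h,i-1)\}$ | link $e$ between ports of $g$ and $h$ |
| D5 | $v(g,0)$ | $\{y(g,k)\}$ | thread $g$ |
| D6 | $y'(g,k)$ | $\{v(g,2t)\}$ | thread $g$ |

**Table 1: The demands of the hard instance.**

There are at most $6\ell\Delta W$ links, so there are at most $KW$ values of the first three kinds. Hence

$$2KW\le n\le3KW.\tag{2}$$

The instance is simple. For the linear order, list the values $y$, then the spine values of level 0, then the link, literal and spine values of each further level in turn, and finally the values $y'$.

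**Lemma 3.** *If the formula is satisfiable, then $\mathrm{OPT}\le8K^2W$.*

**Proof.** Fix a satisfying assignment. Select a true literal at each port, and use it for D2 at every level. Each link has exactly one true end. Meet D4 by the spine value of the thread at that end.

Let $V_g$ consist of the values $y(g,\cdot)$, the spine values of $g$, its selected literal values, and the link values that these demand. This set contains all predecessors of its members, and

$$|V_g|\le K+(2t+1)+2t\ell+8t\ell\Delta<2K.$$

Every value except an unselected literal value has all its predecessors in a single $V_g$. By (2), these values contribute at most $6K^2W$. There are $4t\ell W$ unselected literal values, each with at most $4\Delta\cdot2K$ predecessors. They contribute at most $2K^2W$. ∎

### 4.3 Clashes Force Growth

From now on the formula is far. The next lemma says that, when no element is too popular, few sets of a given size can pass through one round of clashes without doubling.

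**Lemma 4.** *Let $\theta\ge\theta_0$ and $s\ge1$. Fix a selection and a set $X$ of threads. Suppose each $g\in X$ has sets $S_g\subseteq S_g^+$ such that*

1. *$|S_g|\ge s$ and $|S_g^+|\le2s$;*
2. *each element lies in $S_g^+$ for at most $\theta W$ threads $g\in X$;*
3. *if $g,h\in X$ clash, then $S_h\subseteq S_g^+$ or $S_g\subseteq S_h^+$.*

*Then $|X|\le C\theta W$.*

**Proof.** For a clause $c$, let $Q_c$ be the set of elements $z$ such that more than $a\theta P$ ports $(g,j)$ of $c$ have $g\in X$ and $z\in S_g^+$. By condition 1, $|Q_c|\le2s/(a\theta)$. By condition 2, each element lies in at most $\theta W\ell/(a\theta P)=m/a$ of the sets $Q_c$.

Let $Q_c^*$ be the union of $Q_{c'}$ over the at most 13 clauses $c'$ that share a variable with $c$, including $c$. Put $B_z=\{c:z\in Q_c^*\}$ and $\mu_z=|B_z|/m$. Since $a=13/\lambda$,

$$\mu_z\le\lambda,\qquad\sum_z\mu_z\le2\lambda s/\theta.\tag{3}$$

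A port of a thread $g\in X$, with clause $c$, is *heavy* if $|S_g\cap Q_c^*|>s/2$. Otherwise it is *light*.

*Step 1: few threads have many heavy ports.* Call a pair $(g,z)$ *rich* if at least $\kappa\ell/8$ ports of $g$ have their clause in $B_z$. Apply Lemma 1 to each of the at most $2^\ell$ possible sets of positions. By (1) and (3), the number of rich pairs is at most

$$\sum_z2^\ell\mu_z(2\lambda)^{\kappa\ell/8-1}W\le\frac{2^{-\ell}sW}{\theta}\le\theta sW.$$

The last inequality uses $2^{-\ell}\le\theta_0^2$.

Suppose $g\in X$ has at least $\kappa\ell$ heavy ports. Then there are at least $\kappa\ell s/2$ pairs of an element $z\in S_g$ and a port of $g$ with clause in $B_z$. Elements $z$ for which $(g,z)$ is not rich account for at most $2s\cdot\kappa\ell/8$ of them. Every other element accounts for at most $\ell$. So $g$ is in at least $\kappa s/4$ rich pairs. Hence at most $4\theta W/\kappa$ threads have $\kappa\ell$ or more heavy ports.

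*Step 2: the light ports define an assignment.* Call an occurrence of $\alpha$ in $c$ *frequent* if more than $b\theta P$ light ports of $c$ select $\alpha$. We claim that no two complementary occurrences are both frequent.

Suppose that $\alpha$ in $c$ and $\neg\alpha$ in $c'$ are both frequent. Let $\Gamma$ and $\Gamma'$ be the sets of light ports that select them. Independently color each element outside $Q_c\cup Q_{c'}$ red with probability $1/(8s)$ and blue with probability $1/(8s)$. All remaining elements are uncolored.

A port $(g,j)\in\Gamma$ is *good* if $S_g$ has a red element and $S_g^+$ has no blue element. For ports of $\Gamma'$, exchange the colors.

For a port $(g,j)\in\Gamma$, lightness gives at least $s/2$ elements of $S_g$ outside $Q_c\cup Q_{c'}$. Each is red, and is the only colored element of $S_g^+$, with probability at least $\frac1{8s}(1-\frac{2s}{4s})$. These events are disjoint. So the number $N$ of good ports in $\Gamma$ has mean at least $|\Gamma|/32$.

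Let $d_z$ count the ports $(g,j)\in\Gamma$ with $z\in S_g^+$. Then $\sum_zd_z\le2s|\Gamma|$, and $d_z\le a\theta P$ for $z\notin Q_c$. Resampling the color of $z$ changes it with probability at most $1/(2s)$, and changes $N$ by at most $d_z$. The Efron–Stein inequality gives

$$\operatorname{Var}N\le\frac12\sum_{z\notin Q_c\cup Q_{c'}}\frac{d_z^2}{2s}\le\frac{a\theta P|\Gamma|}2.$$

By Chebyshev's inequality,

$$\Pr\big[N\le|\Gamma|/64\big]\le2048\,a\theta P/|\Gamma|<1/2.$$

The same holds for $\Gamma'$. So under some coloring, both sets contain more than $64a\theta P\ge\theta_0P$ good ports. By Lemma 2, a link for these two occurrences joins a good port of $\Gamma$, with thread $g$, to a good port of $\Gamma'$, with thread $h$. These threads clash. But $S_h$ has a blue element and $S_g^+$ has none, while $S_g$ has a red element and $S_h^+$ has none. This contradicts condition 3 and proves the claim.

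Thus some assignment makes all frequent occurrences true. Let $F$ be the set of clauses it falsifies, so $|F|\ge\gamma m$.

*Step 3: counting.* A clause in $F$ has no frequent occurrence, so it has at most $3b\theta P$ light ports. Hence at most $3b\theta Pm/(\kappa\ell)=3b\theta W/\kappa$ threads have $\kappa\ell$ or more light ports with clause in $F$.

Apply Lemma 1 to the complement of $F$. By (1), the number of threads with fewer than $2\kappa\ell$ ports with clause in $F$ is at most

$$2^{h_2(2\kappa)\ell}(1-\gamma/2)^{(1-2\kappa)\ell}\,W\le2^{-\kappa\ell}W\le\theta W.$$

Every other thread of $X$ has at least $\kappa\ell$ heavy ports and was counted in Step 1. The three bounds sum to $C\theta W$. ∎

**Lemma 5.** *Let $\theta\ge\theta_0$ and $\sigma\ge1$, and let $L\le t/2$ be a positive integer. Suppose each thread $g$ in a set $X$ has sets $S_g^0\subseteq\dots\subseteq S_g^t$ such that*

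1. *$|S_g^0|\ge\sigma$ and $|S_g^t|<2^L\sigma$;*
2. *each element lies in $S_g^t$ for at most $\theta W$ threads $g\in X$;*
3. *for each $k\in[t]$ there is a selection under which any clashing $g,h\in X$ satisfy $S_h^{k-1}\subseteq S_g^k$ or $S_g^{k-1}\subseteq S_h^k$.*

*Then $|X|\le2LC\theta W$.*

**Proof.** The number $\lfloor\log(|S_g^k|/\sigma)\rfloor$ lies in $\{0,\dots,L-1\}$ and is nondecreasing in $k$. For each $g$, it changes in at most half of the $t$ steps. So in some step $k$ it is unchanged for at least $|X|/2$ threads. At least $|X|/(2L)$ of these share one value $j$. Apply Lemma 4 to them, with $s=2^j\sigma$, $S_g=S_g^{k-1}$ and $S_g^+=S_g^k$. ∎

### 4.4 Computing the Gap

We apply Lemma 5 twice. The first $t$ levels produce sets of size about $W/\log m$. Only $O(\log\log m)$ doublings are then left, which allows the larger threshold $\theta_1$ on the last $t$ levels.

**Lemma 6.** *If the formula is far, then $\mathrm{OPT}\ge\theta_1K^2W^2/2$.*

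**Proof.** Let $\prec$ be any SPS. For each level $i\ge1$, D2 gives a selection in which each port $p$ of each thread $g$ picks a literal $\alpha$ with $x(p,\alpha,i)\prec v(g,i)$. If $g$ and $h$ clash under this selection, then by D3 some link value precedes both $v(g,i)$ and $v(h,i)$. By D4,

$$v(h,i-1)\prec v(g,i)\quad\text{or}\quad v(g,i-1)\prec v(h,i).\tag{4}$$

Let $U$ be the set of threads $h$ such that $v(h,0)\preceq v(g,2t)$ for at most $\theta_1W$ threads $g$. Let $U_1$ be the set of $g\in U$ such that $v(h,0)\preceq v(g,t)$ for fewer than $\theta_0W$ threads $h\in U$. Let $U_2=U\setminus U_1$.

For $h\in U_1$, define

$$S_h^k=\{g\in U_1:v(h,t-k)\preceq v(g,t)\}.$$

These sets contain $h$, increase with $k$ by D1, and have size less than $2^{L_0}$. By the definition of $U_1$, each element lies in fewer than $\theta_0W$ of the sets $S_h^t$. Condition 3 of Lemma 5 follows from (4) at level $t-k+1$. With $\sigma=1$, the lemma gives $|U_1|\le2L_0C\theta_0W=W/4$.

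For $g\in U_2$, define instead

$$S_g^k=\{h\in U:v(h,0)\preceq v(g,t+k)\}.$$

These sets increase with $k$. Their sizes are at least $\sigma=\theta_0W\ge1$ and at most $W<2^{L_1}\sigma$. By the definition of $U$, each element lies in at most $\theta_1W$ of the sets $S_g^t$. Condition 3 follows from (4) at level $t+k$. So $|U_2|\le2L_1C\theta_1W=W/4$.

At least $W/2$ threads therefore lie outside $U$. This gives at least $\theta_1W^2/2$ pairs $(h,g)$ with $v(h,0)\preceq v(g,2t)$. By D5 and D6, each gives $K^2$ pairs $y(h,k)\prec y'(g,k')$. ∎

**Proof of Theorem 1.** By (2), the bounds in Lemmas 3 and 6 differ by the factor

$$\theta_1W/16\ge\theta_1n/(48K).$$

We have $n=m(\log m)^{O(1)}$, $\theta_1=\Theta(1/\log\log n)$ and $K=O(\Delta\log n\log\log n)$. Given $H$, the instance is built in polynomial time. Parts (a) and (b) follow from the corresponding parts of Lemma 2. We take $c_1$ large enough that even $\theta_1W/32$ exceeds the ratio in (a). ∎

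**Proof of Corollary 1.** Put a copy of the demands on each undetermined attribute. Each demand gets its own pair $(k,-k)$, and its objects agree on the other undetermined attributes. An SPS is then an $l$-tuple of SPSs of the original instance, and one is easy to supply.

If their costs are $E_1,\dots,E_l$, the total cost is $\prod_i(E_i+n)-n^l$ by [1, Theorem 1]. For a satisfiable formula this can be made at most $(16K^2W)^l$. For a far formula it is at least $\prod_iE_i\ge(\theta_1K^2W^2/2)^l$. The gap is $(\theta_1W/32)^l$. ∎

## 5. A RANDOM-SHIFT METHOD

We now prove Theorem 2. The notation of Section 4 is no longer in use. We may assume that $n$ is large, since the list method handles bounded $n$.

A *certificate* for a value $r$ is a sequence of distinct values ending in $r$ such that, for each member $u$ and each demand $(u,A)$, some value of $A$ occurs before $u$. In Example 1, $(b,d,e)$ is a certificate for $e$. In any SPS, a linear extension of $r$ and its predecessors is a certificate for $r$.

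For a small constant $c>0$, set

$$K=\Big\lfloor\frac{c\log^2n}{(\log\log n)^3}\Big\rfloor,\qquad J=\lceil2\log K\rceil,\qquad L=\lceil8\ln(4K)\rceil.$$

A *root* is a value that has a demand and a certificate of length at most $K$. Let $R$ be the set of roots, and let $R'$ be the set of other values with demands. Each value of $R'$ has at least $K$ predecessors in every SPS, so

$$\mathrm{OPT}\ge|R|+K|R'|.\tag{5}$$

Exhaustive search over $n^{O(K)}$ sequences finds $R$ and a certificate $C_r$ of length at most $K$ for each root. The task is to merge these certificates so that the average root gets only $O(n/K)$ predecessors.

### 5.1 Reducing Overlaps

**Lemma 7.** *Given the certificates, one can find in polynomial time sets $R=R_0\supseteq\dots\supseteq R_J$ with the following properties for each $j<J$. First, $|R_{j+1}|\le|R_j|/2$. Second, any value in the certificates of more than $L$ roots of $R_j$ is in the certificate of a root of $R_{j+1}$.*

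**Proof.** Let $N=|R_j|$. If $N\le L$, take $R_{j+1}=\emptyset$. Otherwise at most $NK$ values must be covered. By averaging, some certificate always covers at least an $L/N$ fraction of those still uncovered. After $\lfloor N/4\rfloor\ge N/8$ greedy choices, at most $NKe^{-L/8}\le N/4$ values remain. Add one root for each of them. ∎

Let $V_j$ be the set of values in the certificates of $R_j$. Then $|V_J|\le Kn/2^J\le n/K$.

The *class* of a root $r$ is the largest $j$ with $r\in R_j$. The *candidates* of a value $u\in V_0$ are the roots of largest class among those whose certificates contain $u$. By Lemma 7, a value outside $V_J$ has at most $L$ candidates.

### 5.2 Merging Certificates

**Algorithm 1** The random-shift algorithm.

**Input:** the demands, and the certificates and classes of the roots.
**Output:** an SPS.

1. For each root $r$, of class $j$, let $s_r$ be $2K(J-j)$ plus an independent uniform element of $[K]$.
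2. For $u$ in $C_r$, let $\varphi_r(u)$ be $s_r$ plus the position of $u$ in $C_r$.
3. For $u\in V_0$, let $\varphi(u)=\min_r\varphi_r(u)$. Choose a minimizing root as the *owner* of $u$.
4. If $u\in V_0$ has a demand, its *parents* are all values before it in its owner's certificate.
5. If $u\notin V_0$ has a demand, its parents are the values that the list method uses to meet its demands.
6. Return the transitive closure of the parent relation.

Values without demands get no parents, and all demands are met. The parents of a value in $V_0$ lie in $V_0$ and have smaller $\varphi$. Outside $V_0$, the parent relation follows the list. So the relation is acyclic, and the output is an SPS.

All values of $\varphi$ lie in $[\Phi]$, where $\Phi=2K(J+1)$. The offsets in line 1 ensure that every owner is a candidate. In particular, $V_J$ contains all predecessors of its members.

To count the other predecessors, we record how a chain of parents moves between certificates. A *trail* of length $k\ge0$ from a root $u_0$ consists of values $u_0,\dots,u_k\in V_0\setminus V_J$, **distinct** roots $r_0,\dots,r_k$, and integers $b_1,\dots,b_k\ge0$ such that

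- $r_i$ is a candidate of $u_i$, for $0\le i\le k$;
- $u_i$ stands $a_i\ge1$ positions before $u_{i-1}$ in $C_{r_{i-1}}$, for $i\in[k]$;
- $\sum_i(a_i+b_i)\le\Phi$.

The set of trails does not depend on the shifts. A trail is *realized* if $\varphi_{r_{i-1}}(u_i)-\varphi_{r_i}(u_i)=b_i$ for all $i\in[k]$. Let $Y(u_0)$ be the number of realized trails from $u_0$.

**Lemma 8.** *A root $u_0$ has at most $n/K+K\,Y(u_0)$ predecessors.*

**Proof.** At most $n/K$ predecessors lie in $V_J$. For any other predecessor $w$, take a shortest chain $u_0,\dots,u_{k+1}=w$ in which $u_{i+1}$ is a parent of $u_i$. No member lies in $V_J$, since $w$ does not. Let $r_i$ be the owner of $u_i$.

Suppose $r_i=r_j$ for some $i<j\le k$. Since $\varphi(u_j)<\varphi(u_i)$, the value $u_j$ stands before $u_i$ in their common owner's certificate. So does $u_{j+1}$. Then $u_{j+1}$ is a parent of $u_i$, and the chain is not shortest. Hence $r_0,\dots,r_k$ are distinct.

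Put $b_i=\varphi_{r_{i-1}}(u_i)-\varphi(u_i)\ge0$. Then $a_i+b_i=\varphi(u_{i-1})-\varphi(u_i)$, and these differences sum to at most $\Phi$. We have found a realized trail whose last certificate $C_{r_k}$ contains $w$. Each trail accounts for at most $K$ values $w$. ∎

**Lemma 9.** *For every root $u_0$, $\ \mathbb E\,Y(u_0)\le L\exp\big(4(J+1)\sqrt{KL}\big)$.*

**Proof.** A trail has length $k\le\Phi$. The $2k$ nonnegative integers $a_i-1$ and $b_i$ sum to at most $\Phi-k$. They can therefore be chosen in

$$\binom{\Phi+k}{2k}\le\frac{(2\Phi)^{2k}}{(2k)!}$$

ways. Given them, there are at most $L$ choices for each successive $r_i$, and these determine the values $u_i$.

In a realized trail, the $i$-th equation determines $s_{r_i}$ from $s_{r_{i-1}}$. The roots are distinct, so a trail is realized with probability at most $K^{-k}$. Hence

$$\mathbb E\,Y(u_0)\le L\sum_{k\ge0}\frac{\big(2\Phi\sqrt{L/K}\big)^{2k}}{(2k)!}\le L\exp\big(2\Phi\sqrt{L/K}\big).\qquad∎$$

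The square root in Lemma 9 explains the threshold $\log^2n$: certificates of length almost $\log^2n$ can be merged before the number of realized trails approaches $n$.

**Proof of Theorem 2(a).** Both $J$ and $L$ are $O(\log\log n)$, so the exponent in Lemma 9 is $O(\sqrt c\,\log n)$. For small $c$ we get $K\,\mathbb E\,Y(u_0)\le\sqrt n\le n/K$.

There are at most $n\,2^{O(\Phi\log L)}=2^{O(\log^2n)}$ trails, so we can list them. When some shifts are fixed, the conditional probability that a trail is realized can be computed by trying the $K$ values of $s_{r_0}$. The method of conditional expectations therefore finds shifts with $K\sum_{r\in R}Y(r)\le|R|n/K$, within the stated time.

By Lemma 8 and (5), the cost is then at most

$$\frac{2n}K|R|+n|R'|\le\frac{2n}K\,\mathrm{OPT}.\qquad∎$$

### 5.3 A Polynomial-Time Algorithm

**Proof of Theorem 2(b).** Let $M\ge1$ be the number of demands. If $M\ge n^{\log^2n}$, the algorithm of part (a) runs in polynomial time. Otherwise the greedy hitting set algorithm has ratio $\rho=1+\ln M=O(\log^3n)$ [19]. Choose an integer $k=\Theta(\log n/\log\log n)$ with $(\rho k+1)^k\le\sqrt n$.

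Let $G_0$ be the set of values without demands. For $i=1,\dots,k$, form $G_i$ from $G_{i-1}$ as follows. For each $v\notin G_{i-1}$, run the greedy algorithm on the sets $A\cap G_{i-1}$, over the demands $(v,A)$. If it finds a hitting set of size at most $\rho k$, make that set the parents of $v$ and add $v$. Give the values outside $G_k$ their parents by the list method. The result is acyclic and meets all demands.

By induction, a value of $G_i$ has fewer than $(\rho k+1)^i\le\sqrt n$ predecessors. Also by induction, a value in position $i\le k$ of a certificate lies in $G_{i-1}$. So each value outside $G_k$ has at least $k$ predecessors in every SPS. The ratio is at most $\max\{\sqrt n,n/k\}$. ∎

## 6. CONCLUSIONS

We studied how well the minimal SPS of Jiang *et al.* can be approximated. With one undetermined attribute and inferior examples only, the trivial ratio can be improved by a factor $\log^{2-o(1)}n$ in quasi-polynomial time, while an improvement by $\log^2n\,(\log\log n)^{c_1}$ is NP-hard. The hardness needs no conflicts between terms; transitivity alone causes it. Unless $\mathrm P=\mathrm{NP}$, a polynomial-time guarantee close to the accuracy observed in [1] must rest on assumptions about the data.

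Two questions remain open. For polynomial time, our bounds differ by a factor $\log^{1+o(1)}n$. For several undetermined attributes, we have proved only a lower bound.
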